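# Learning Neural Networks from Noisy Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Explanations of how a model should behave can reduce the number of labels needed to learn it. We ask whether they also make learning computationally feasible when they are coarse and unreliable. Suppose that each training input carries one bit, the answer to a random question of the form "does the gradient in feature $i$ exceed the gradient in feature $l$ by more than $\theta$?" The answer may be wrong with an unknown, input-dependent probability as large as $0.49$. We give a polynomial time algorithm that learns every well-conditioned two layer ReLU network from such data, under every bounded input distribution, without labels or chosen inputs. From exact labels alone, the same task is cryptographically hard. The algorithm also tolerates additive noise and systematic annotation errors. It covers randomly perturbed networks with $d$ inputs, $c$ outputs and up to $cd$ neurons, and it extends to any fixed depth for networks with well-conditioned skip connections. Under the same cryptographic assumption, we show that polynomial dependence on the conditioning is necessary.

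## 1 Introduction

Domain experts and teacher models can say which features should drive a prediction, and training on this information often gives better models [3, 5, 20, 21]. Pukdee et al. [19] formalized this as learning with *explanation constraints*. They showed that such constraints shrink the hypothesis class, so that fewer labels are needed. But can a learner use explanations efficiently, particularly when they are inaccurate?

For two layer networks, [19] gives a recovery algorithm for linearly independent hidden weights. It needs exact gradients and positive probability on all $2^m$ activation patterns of the $m$ neurons, and its time and sample size are exponential in $m$. That work also leaves open how to denoise explanations. The difficulty is that a gradient mixes the contributions of all neurons in an unknown basis. Under an arbitrary distribution this basis need not be identifiable. Moreover, an activation pattern may never occur twice, so we cannot average repeated measurements of the same gradient.

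In this paper, we resolve the computational question and the denoising question together for well-conditioned networks. Our main result (Theorem 3.2) is a polynomial time, distribution-free learner that needs only unbiased estimates of the first two moments of each explanation. One noisy comparison of two features supplies such estimates (Proposition 3.1). The learner predicts the network's outputs, and it predicts its gradients away from the neuron boundaries. If the annotator is systematically wrong, the squared error grows only linearly with the explanation loss.

We then apply the method more widely. Explanations of a related teacher allow efficient agnostic learning of any task on the teacher's hidden layer (Corollary 4.1). Repeating the algorithm learns deeper networks (Theorem 4.2). Under explicit width conditions, a small random perturbation makes any network well-conditioned (Proposition 4.3).

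The algorithm never estimates the hidden weights. It learns to compare candidate explanations, and it predicts with an equilibrium of the resulting zero-sum game (Section 5). Finally, we show that labels cannot replace the explanations, and that the conditioning assumption cannot be removed (Theorem 6.1).

## 2 Related Work

**Learning from Explanations.** Input gradients are used as a training signal in [5, 20, 21]. The analysis in [19] builds on the compatibility framework of [2] and is mainly statistical. Milli et al. [17] reconstruct two layer networks with linearly independent weights from gradient queries. They use exact gradients at adaptively chosen inputs, as the binary search in their algorithm requires. In contrast, our inputs are sampled passively, and the questions are fixed before training.

**Learning Theory.** Distribution-free learning of two layer networks from labels is hard if local pseudorandom generators exist [8], and related hardness results survive random perturbation of the weights [7]. The general distribution-free method of [14] takes time exponential in the inverse accuracy. Polynomial time algorithms are known for Gaussian inputs when the weights are nondegenerate [1] or the output weights are positive [9, 24]. Ge et al. [13] handle symmetric input distributions when there are at least as many outputs as neurons. Daniely [6] shows that a hierarchy of auxiliary labels can make deep models learnable layer by layer. To our knowledge, no earlier efficient algorithm learns our class from noisy, passively sampled gradients under arbitrary distributions.

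**Forecasting and Games.** Our potential argument is that of Blackwell approachability [4] and defensive forecasting [23], which has also been used to forecast higher moments [11]. Equilibria of skew-symmetric comparisons are known as maximal lotteries [12] or von Neumann winners [10]. Quadratic identities are used to isolate hidden components in [13, 16], under conditions that make those components identifiable. Our contribution is a skew-symmetric comparison under which a ReLU network's gradient wins against every competing vector. This removes the need for identifiability.

## 3 Learning from Noisy Explanations

Let $\mathcal X$ be the unit ball of $\mathbb R^d$ and let $\sigma(t)=\max(t,0)$. Models have $c$ outputs. We put $r=cd$ and identify $\mathbb R^{c\times d}$ with $\mathbb R^r$. Norms are Euclidean or Frobenius. We write $\bar z=(1,z)$ and index matrices of order $r+1$ from zero.

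**Definition 1** (Conditioned two layer networks). Consider a network and its gradient explanation,
$$h(x)=\sum_{j=1}^m w_j\sigma(u_j^\top x),\qquad g(h,x)=\sum_{j=1}^m s_j(x)\,v_j,$$
where $w_j\in\mathbb R^c$, $v_j=w_ju_j^\top$ and $s_j(x)=1\{u_j^\top x>0\}$. For $\kappa\ge1$, we say $h\in\mathcal H_\kappa$ if $\|u_j\|\le1$, $\sum_j\|w_j\|\le1$, and there are $a_1,\dots,a_m\in\mathbb R^r$ with
$$\|a_j\|\le\kappa,\qquad \langle a_j,v_l\rangle=1\{j=l\}.$$

The last condition says that each $v_j$ has distance at least $1/\kappa$ from the span of the others. For $c=1$, it quantifies the linear independence assumed in [17, 19]. For example, orthonormal $u_j$ with $w_j=\pm1/m$ give $\kappa=m$. By projection, we take every $a_j$ in the span of the $v_l$. Note that $h(x)=g(h,x)x$. Biases can be included by treating a constant coordinate as one more feature.

We next separate what an annotator believes from what the learner observes.

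**Definition 2** (Noisy explanations). A source of noisy explanations with noise level $\nu\ge1$ is a distribution $\mathcal D$ over tuples $(x,e,\rho,Y)$. Here $x\in\mathcal X$, $\|e\|\le1$, $\rho\in[0,1]$, and $Y$ is a symmetric matrix with
$$\mathbb E[Y\mid x,e,\rho]=\rho\,\bar e\bar e^\top,\qquad \mathbb E\|Y\|^2\le\nu^2 .$$
The learner sees only $(x,Y)$. The explanation loss of $h$ is
$$\phi(h,\mathcal D)=\mathbb E\big[\rho\,\|e-g(h,x)\|^2\big].$$

The vector $e\in\mathbb R^r$ is the annotator's belief, which need not be the gradient of any model. The number $\rho$ is the annotator's reliability on this example. Our main example adds a threshold and noise to the constraint, considered in [19], that one feature's gradient should exceed another's.

**Definition 3** (Noisy comparison). Add a dummy feature with $e_0=0$. Independently of the example, draw $(i,l)$ uniformly from $\{0,\dots,r\}^2$ and $\theta$ uniformly from $[-3,3]$. The annotator returns $b\in\{\pm1\}$ with conditional mean $F(e_i-e_l-\theta)$. The response curve $F:\mathbb R\to[-1,1]$ is odd and equals $\rho$ on $[1,\infty)$. It is unknown and may depend arbitrarily on $(x,e)$.

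For instance, flipping the correct answer with probability $p(x)\le1/2$ gives $\rho=1-2p(x)$. The definition also allows extra mistakes on close comparisons.

**Proposition 3.1.** *Each of the following annotations can be converted in polynomial time into a matrix $Y$ satisfying Definition 2.*

1. *One noisy comparison, with $\nu=21(r+1)^2$.*
2. *One vector $e+\zeta$, where $\zeta$ has mean zero and known covariance given $(x,e)$, and $\mathbb E\|\zeta\|^4\le\lambda^4$. Here $\rho=1$ and $\nu=3+3\lambda^2$.*
3. *Two vectors that, given $(x,e)$, are independent with mean $e$ and total variance at most $\lambda^2$. Their distributions may be unknown. Here $\rho=1$ and $\nu=2+\lambda^2$.*

The conversions are in Appendix A.

### 3.1 Generalization Bound

Expectations below are over both the training sample and a fresh example. Running times count arithmetic operations.

**Theorem 3.2** (Efficient learning from noisy explanations). *Given $k$ independent examples from any source $\mathcal D$, Algorithm 1 returns a map $\hat g$ from $\mathcal X$ to the unit ball of $\mathbb R^r$. Training and evaluation take time polynomial in $k$, $r$ and $\log(2+\max_t\|Y_t\|)$. For any $\kappa\ge1$ and $h\in\mathcal H_\kappa$, put*
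$$\mathcal E=\frac{(40\kappa^4+10\sqrt r)\,\nu}{\sqrt k}+134\,\kappa^4\phi(h,\mathcal D).$$
*Then the following hold.*

*(a) The predictor $\hat h(x)=\hat g(x)x$ satisfies $\mathbb E[\rho\|\hat h(x)-h(x)\|^2]\le\mathcal E$.*

*(b) For every $\gamma\in(0,1]$,*
$$\mathbb E\big[\rho\|\hat g(x)-g(h,x)\|^2\big]\le\mathcal E/\gamma+4\Pr\big(\min_j|u_j^\top x|<\gamma\big).$$

*(c) For every neuron $j$,*
$$\mathbb E\Big[\rho\big(\langle a_j,\hat g(x)\rangle\,u_j^\top x-\sigma(u_j^\top x)\big)^2\Big]\le\mathcal E .$$

*If $\|e-g(h,x)\|\le1/(8\kappa)$ almost surely, the coefficient $134\kappa^4$ can be replaced by $8\kappa^2$.*

*Proof.* (Sketch) The algorithm makes all skew-symmetric bilinear comparisons between the annotator's moments and its own predictions small on average. For each neuron, one of these comparisons equals a weighted squared error in that neuron's activation. Appendix B has the full proof. ∎

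The algorithm needs no knowledge of $m$, $\kappa$, $\nu$ or $\rho$. Part (a) has no margin condition. Part (b) is the denoising guarantee: if each $u_j^\top x$ has density at most $M$, its last term is at most $8mM\gamma$. Combining (a) with Proposition 3.1 gives the result stated in the abstract.

**Corollary 3.3** (One bit per example). *Suppose $e=g(h,x)$ for some $h\in\mathcal H_\kappa$, and $\rho\ge\beta>0$. Under every distribution on $\mathcal X$,*
$$k=O\!\left(\frac{r^4(\kappa^8+r)}{\beta^2\epsilon^2}\right)$$
*unlabeled inputs, each with one noisy comparison, suffice to learn $h$ to expected squared error $\epsilon$ in polynomial time.*

For comparison, when $c=1$ the usual Rademacher bound shows that $O(1/\epsilon^2)$ labels suffice with unlimited computation. By Theorem 6.1, no polynomial number of labels suffices for an efficient learner. The benefit of explanations here is therefore computational.

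## 4 Noisy Explanations for Particular Hypothesis Classes

### 4.1 Networks that Share a Teacher's Hidden Layer

The analysis in [19] shows that a tight gradient constraint forces a student to keep the directions of the teacher's heavily weighted neurons. We can compete efficiently with all networks built on the teacher's directions, for arbitrary labels.

**Corollary 4.1** (Explanations from a related task). *In Theorem 3.2, suppose $\rho\ge\beta>0$ and $\kappa$ is known. We are also given $n$ independent labeled examples with the same input distribution. Let $\mathrm{err}$ be the expected value of a loss that is convex and $1$-Lipschitz in a scalar prediction. A polynomial time learner returns $\hat f$ with*
$$\mathbb E\,\mathrm{err}(\hat f)\le\min_{\|\alpha\|_1\le1}\mathrm{err}\Big(\sum_j\alpha_j\sigma(u_j^\top\cdot)\Big)+\sqrt{\mathcal E/\beta}+\frac{\kappa}{\sqrt n}.$$

The learner fits a linear model to the features $\hat g(x)\otimes x$ (Appendix C).

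### 4.2 Deep Networks with Skip Connections

Assign each neuron $j$ a layer $\ell(j)\in\{1,\dots,L\}$, and let
$$t_j(x)=u_j^\top x+\sum_{i:\,\ell(i)<\ell(j)}W_{ji}\,\sigma(t_i(x)),\qquad h(x)=\sum_jw_j\sigma(t_j(x)).\tag{1}$$
This form includes densely connected networks, as well as residual networks after subtracting the identity map. Let $g(h,x)$ be the Jacobian, computed with $\sigma'(t)=1\{t>0\}$.

We say $h\in\mathcal H^L_\kappa$ if $\|u_j\|+\sum_i|W_{ji}|\le1$ for all $j$, $\sum_j\|w_j\|\le1$, and there are vectors $a_j$ of norm at most $\kappa$ with
$$\langle a_j,w_lu_i^\top\rangle=1\{l=i=j\}\quad\text{whenever } l=i\text{ or }\ell(l)>\ell(i).\tag{2}$$
For $L=1$, this is Definition 1.

**Theorem 4.2** (Any fixed depth). *Suppose $e=g(h,x)$ for some $h\in\mathcal H_\kappa^L$. Given $L,\kappa,\nu$ and $\epsilon\in(0,1)$, there is a learner that uses*
$$\nu^2\big((2\kappa)^L/\epsilon\big)^{O(2^L)}$$
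*noisy explanations and no labels, and returns $\hat h$ with $\mathbb E[\rho\|\hat h(x)-h(x)\|^2]\le\epsilon$. It runs in polynomial time for every fixed $L$.*

*Proof.* (Sketch) As in Theorem 3.2(c), the first layer's outputs are approximately linear in $\hat g(x)\otimes x$. Hence so are the second layer's pre-activations. We run Algorithm 1 again on these features and repeat. Appendix C controls the accumulated error. ∎

### 4.3 Randomly Perturbed Networks

Let $m_\ell$ be the width of layer $\ell$. Let $m_{<\ell}$ and $m_{>\ell}$ count the neurons in earlier and later layers, and let $m$ count all neurons.

**Proposition 4.3** (Conditioning is typical). *Suppose that for every layer $\ell$,*
$$m_{>\ell}<c\qquad\text{and}\qquad 1\le m_\ell\le(c-m_{>\ell})(d-m_{<\ell}).$$
*Take any network of the form (1), and add independent $\mathcal N(0,\varsigma^2)$ noise to each coordinate of every $u_j$ and $w_j$. With probability at least $1-\delta$, condition (2) holds with $\|a_j\|\le4m^2\sqrt c/(\varsigma\delta)^2$ for all $j$.*

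The proof is in Appendix D. To meet our normalization, we rescale neurons and divide $h$ by a factor $B$. At fixed depth, $B$ is polynomial in the size and weights of the network. This preserves (2) after multiplying each $a_j$ by $B$.

For $L=1$, the width condition is simply $m\le cd$. Thus our results cover hidden layers much wider than both the input and the output.

## 5 An Algorithm for Learning from Noisy Explanations

The constrained, Lagrangian and variational objectives of [19] are nonconvex in the network weights. We instead predict the first two moments of the explanation, using the convex set
$$\mathcal K=\{Z\succeq0:\ Z_{00}=1,\ \operatorname{tr}Z\le2\}.$$
This set contains $\bar z\bar z^\top$ whenever $\|z\|\le1$.

To see why second moments help, fix a neuron and put $t=u_j^\top x$. For candidate explanations $z,z'$, write $y=\langle a_j,z\rangle$ and $y'=\langle a_j,z'\rangle$. Give $z$ the following payoff against $z'$:
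$$t\,\big(y^2(1-y')^2-(1-y)^2y'^2\big).\tag{3}$$
If $z$ is the true gradient, then $y=1\{t>0\}$, and (3) equals $|t|(y'-y)^2$. So the true gradient never loses, and its payoff measures the opponent's error.

Although $u_j$ and $a_j$ are unknown, (3) is always linear in $x$, and bilinear and skew-symmetric in the two moment matrices. The following method controls all payoffs of this form at once.

### 5.1 Equilibrium Method

**Algorithm 1.** For $t=1,\dots,k$:

1. For an input $x$ and $G,Z\in\mathcal K$, define
$$\Gamma_t(x;G,Z)=\sum_{i<t}\big(1+\langle x_i,x\rangle\big)\big(\langle Y_i,G\rangle\langle Z_i,Z\rangle-\langle Y_i,Z\rangle\langle Z_i,G\rangle\big).$$
2. Let $Z_t(x)\in\mathcal K$ be a matrix, found by a fixed deterministic solver, with
$$\max_{G\in\mathcal K}\Gamma_t(x;G,Z_t(x))\le1.$$
3. Store $x_t$, $Y_t$ and $Z_t=Z_t(x_t)$.

Put $\hat Z(x)=\frac1k\sum_tZ_t(x)$ and return $\hat g(x)=(\hat Z(x)_{10},\dots,\hat Z(x)_{r0})$.

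Step 2 is feasible because the minimax theorem and skew-symmetry give
$$\min_Z\max_G\Gamma_t=\max_G\min_Z\Gamma_t\le\max_G\Gamma_t(x;G,G)=0.$$
Both the inner maximization and the outer minimization are convex programs over $\mathcal K$. This set lies in a ball of radius $2$, and within the affine space $Z_{00}=1$ it contains a ball of radius $1/(2r)$. The ellipsoid method [15] therefore reaches the required accuracy in the time stated in Theorem 3.2.

## 6 Computational Lower Bounds

We use the local pseudorandom generator assumption of [8]. It states that for every constant $s>1$, some predicate of constant arity makes Goldreich's generator, with $n$ inputs and $n^s$ outputs on a public random hypergraph, pseudorandom. That is, no polynomial time distinguisher has advantage greater than $1/3$.

**Theorem 6.1** (Limits of efficient learning). *Under this assumption, fix $\alpha\in(0,2]$ and a polynomial $p$, and let $c=1$. Consider learners that receive exact labels, with training and evaluation time $\mathrm{poly}(d,\kappa,1/\epsilon)$. No such learner achieves any one of the following for all $h\in\mathcal H_\kappa$ and all distributions:*

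*(a) expected squared error $\epsilon$ without explanations;*

*(b) expected squared error $\epsilon$ when at most $p(d/\epsilon)\kappa^{2-\alpha}$ examples carry an annotation $g(h,x)+\mathcal N(0,I)$;*

*(c) expected squared error $\epsilon+p(d)\kappa^{2-\alpha}\phi(h,\mathcal D)$ when $\rho=1$ and $e$ is observed exactly;*

*(d) expected squared error $\epsilon$ for the three layer target $x\mapsto h(\sigma(x))$, given its exact gradients.*

The proof is in Appendix E. Parts (b) and (c) show that both the sample size and the effect of systematic errors must grow polynomially with $\kappa$. Part (d) shows that conditioning each layer separately cannot replace condition (2).

## 7 Discussion

Explanations can make a cryptographically hard learning problem tractable, even when each one is a single unreliable bit. This complements the statistical account in [19]. It also suggests that matching products of gradient coordinates may be a useful addition to matching the gradients themselves.

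Our results have several limitations. The learner is improper, since its output is computed by convex programs, and $\hat g$ need not be the derivative of $\hat h$. The polynomials are large, and we report no experiments. At fixed noise level, the sample size grows as $\kappa^8$, against a lower bound near $\kappa^2$, and it is doubly exponential in depth. We also leave open whether one annotation suffices when its noise has mean zero but unknown, input-dependent covariance.

## References

[1] P. Awasthi, A. Tang, A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. NeurIPS, 2021.

[2] M.-F. Balcan, A. Blum. A discriminative model for semi-supervised learning. JACM, 2010.

[3] L. Rieger, C. Singh, W. Murdoch, B. Yu. Interpretations are useful: penalizing explanations to align neural networks with prior knowledge. ICML, 2020.

[4] D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific J. Math., 1956.

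[5] W. Czarnecki, S. Osindero, M. Jaderberg, G. Świrszcz, R. Pascanu. Sobolev training for neural networks. NeurIPS, 2017.

[6] A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

[7] A. Daniely, N. Srebro, G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. NeurIPS, 2023.

[8] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021. arXiv:2101.08303.

[9] I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.

[10] M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, M. Zoghi. Contextual dueling bandits. COLT, 2015.

[11] G. Farina, J. C. Perdomo. Defensive generation. Preprint, 2026.

[12] P. Fishburn. Probabilistic social choice based on simple voting comparisons. Review of Economic Studies, 1984.

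[13] R. Ge, R. Kuditipudi, Z. Li, X. Wang. Learning two-layer neural networks with symmetric inputs. ICLR, 2019.

[14] S. Goel, V. Kanade, A. Klivans, J. Thaler. Reliably learning the ReLU in polynomial time. COLT, 2017.

[15] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] R. Kueng, J. Tropp. Binary component decomposition, part I: the positive-semidefinite case. SIAM J. Math. Data Sci., 2021.

[17] S. Milli, L. Schmidt, A. Dragan, M. Hardt. Model reconstruction from model explanations. FAT\*, 2019.

[18] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.

[19] R. Pukdee, D. Sam, J. Z. Kolter, M.-F. Balcan, P. Ravikumar. Learning with explanation constraints. NeurIPS, 2023.

[20] A. Ross, M. Hughes, F. Doshi-Velez. Right for the right reasons: training differentiable models by constraining their explanations. IJCAI, 2017.

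[21] S. Srinivas, F. Fleuret. Knowledge transfer with Jacobian matching. ICML, 2018.

[22] A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC, 2014.

[23] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.

[24] Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.

## A Proof of Proposition 3.1

**Case 1: one comparison.** Condition on $(x,e,F)$. For a fixed pair $(i,l)$, put $\Delta=e_i-e_l$, so that $|\Delta|\le2$. The interval $[\Delta-3,\Delta+3]$ contains $[-1,1]$, and $F(z)=\rho\operatorname{sign}(z)$ outside $[-1,1]$. Substituting $z=\Delta-\theta$ and using that $F$ is odd gives
$$\int_{-3}^3F(\Delta-\theta)\,d\theta=2\rho\Delta,\qquad\int_{-3}^3\theta F(\Delta-\theta)\,d\theta=\rho\Delta^2-C_F,$$
where $C_F=8\rho+\int_{-1}^1zF(z)\,dz$ does not depend on the pair.

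Let $n_0=(r+1)^2$, and let $I_{il}$ indicate that the pair $(i,l)$ was drawn. Then $A_{il}=3n_0bI_{il}$ has mean $\rho(e_i-e_l)$, and $B_{il}=6n_0\theta bI_{il}$ has mean $\rho(e_i-e_l)^2-C_F$. For $1\le i\le l\le r$, set
$$Y_{00}=3n_0bI_{00}1\{\theta\le-1\},\qquad Y_{0i}=A_{i0},\qquad Y_{il}=\tfrac12(B_{i0}+B_{l0}-B_{il}-B_{00}),$$
and extend by symmetry. The constants $C_F$ cancel, so these entries have means $\rho$, $\rho e_i$ and $\rho e_ie_l$.

We have $\mathbb EA_{il}^2=9n_0$ and $\mathbb EB_{il}^2=108n_0$. Hence each of the $n_0$ entries of $Y$ has second moment at most $432n_0$, and $\mathbb E\|Y\|^2\le(21n_0)^2$.

**Case 2: known covariance $\Sigma$.** With $f=e+\zeta$, take $Y=\bar f\bar f^\top-\operatorname{diag}(0,\Sigma)$. Its conditional mean is $\bar e\bar e^\top$, and $\|Y\|\le3+2\|\zeta\|^2+\operatorname{tr}\Sigma$. Both $\|\zeta\|^2$ and $\operatorname{tr}\Sigma$ have $L^2$ norm at most $\lambda^2$.

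**Case 3: two annotations $f,f'$.** Take the symmetric part of $\bar f\bar f'^\top$. Conditional independence gives mean $\bar e\bar e^\top$ and second moment at most $(2+\lambda^2)^2$. ∎

## B Proof of Theorem 3.2

Put $\varepsilon_k=5\nu/\sqrt k$. For symmetric matrices $P,N$, write
$$D_{P,N}(G,Z)=\langle P,G\rangle\langle N,Z\rangle-\langle P,Z\rangle\langle N,G\rangle .$$
The first lemma makes no assumption about a target network. It holds for inputs in the unit ball of any Euclidean space.

**Lemma B.1.** *For every fixed scalar $\theta_0$, vector $\theta$ and symmetric $P,N$,*
$$\mathbb E\Big[\rho\,(\theta_0+\langle\theta,x\rangle)\,D_{P,N}\big(\bar e\bar e^\top,\hat Z(x)\big)\Big]\le\|(\theta_0,\theta)\|\,\|P\|\,\|N\|\,\varepsilon_k .$$

*Proof.* Define
$$T(x,G,Z)=\bar x\otimes(G\otimes Z-Z\otimes G),\qquad S_t=\sum_{i\le t}T(x_i,Y_i,Z_i).$$
Expanding the inner product gives $\langle S_{t-1},T(x,G,Z)\rangle=2\Gamma_t(x;G,Z)$.

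The matrix $Z_t$ depends only on $x_t$ and the earlier examples. Conditional on these and on $(e_t,\rho_t)$, the mean of $\langle S_{t-1},T(x_t,Y_t,Z_t)\rangle$ is therefore
$$2\rho_t\,\Gamma_t(x_t;\bar e_t\bar e_t^\top,Z_t)\le2,$$
by Step 2 and $\bar e_t\bar e_t^\top\in\mathcal K$. Since $\|\bar x_t\|^2\le2$ and $\|Z_t\|\le2$, we also have $\|T(x_t,Y_t,Z_t)\|^2\le16\|Y_t\|^2$. Thus
$$\mathbb E\|S_t\|^2\le\mathbb E\|S_{t-1}\|^2+4+16\nu^2 ,$$
and so $\|\mathbb ES_k\|\le5\nu\sqrt k$.

The $t$-th example is independent of the function $Z_t(\cdot)$, so in expectation we may replace it by a fresh example. As $T$ is linear in each matrix argument,
$$\tfrac1k\,\mathbb ES_k=\mathbb E\big[\rho\,T(x,\bar e\bar e^\top,\hat Z(x))\big].$$
Taking the inner product with $(\theta_0,\theta)\otimes P\otimes N$ proves the lemma. ∎

By the Schur complement, every $Z\in\mathcal K$ can be written as
$$Z=\bar z\bar z^\top+\operatorname{diag}(0,\Sigma),\qquad\Sigma\succeq0,\qquad\|z\|^2+\operatorname{tr}\Sigma\le1.\tag{4}$$
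For $Z=\hat Z(x)$ we have $z=\hat g(x)$, so $\|\hat g(x)\|\le1$. The next lemma extends (3) to these matrices and to inaccurate beliefs.

**Lemma B.2.** *Let $\|a\|\le\kappa$ with $\kappa\ge1$, let $\|g\|,\|e\|\le1$, and suppose $\langle a,g\rangle=s\in\{0,1\}$. Put*
$$P=(0,a)(0,a)^\top,\qquad N=(1,-a)(1,-a)^\top .$$
*For $Z$ as in (4), let*
$$\Delta=\langle a,z\rangle-s,\qquad Q=\Delta^2+a^\top\Sigma a,\qquad D=D_{P,N}(\bar e\bar e^\top,Z).$$
*Then $\|P\|\|N\|\le2\kappa^4$ and $Q\le4\kappa^2$. If $e=g$, then $(2s-1)D=Q$. In general,*
$$Q\le2(2s-1)D+\Lambda\|e-g\|^2$$
*with $\Lambda=66\kappa^4$. If $\|e-g\|\le1/(8\kappa)$, this holds with $\Lambda=3\kappa^2$.*

*Proof.* We have $\|P\|\|N\|=\|a\|^2(1+\|a\|^2)\le2\kappa^4$. By (4),
$$Q\le\kappa^2(\|z-g\|^2+\operatorname{tr}\Sigma)\le4\kappa^2.$$
Let $\xi=\langle a,e-g\rangle$.

**Case 1: $s=1$.** Here $\langle N,Z\rangle=Q$ and $\langle P,Z\rangle=1+2\Delta+Q$. Therefore
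$$D=(1+\xi)^2Q-\xi^2(1+2\Delta+Q)=(1+2\xi)Q-\xi^2(1+2\Delta).$$

**Case 2: $s=0$.** Here $\langle P,Z\rangle=Q$ and $\langle N,Z\rangle=1-2\Delta+Q$. Therefore
$$-D=(1-\xi)^2Q-\xi^2(1-2\Delta+Q)=(1-2\xi)Q-\xi^2(1-2\Delta).$$

Setting $\xi=0$ proves the identity for $e=g$. In general, $|\Delta|\le\sqrt Q$ gives
$$(2s-1)D\ge Q-\xi^2-\big(2|\xi|Q+2\xi^2\sqrt Q\big).$$
Since $\sqrt Q$ and $|\xi|$ are at most $2\kappa$, the bracket is at most
$$8\kappa|\xi|\sqrt Q\le Q/2+32\kappa^2\xi^2.$$
If $|\xi|\le1/8$, the bracket is instead at most
$$Q/4+(Q/4+4\xi^4)\le Q/2+\xi^2/16.$$
Rearranging and using $|\xi|\le\kappa\|e-g\|$ proves both inequalities. ∎

*Proof of Theorem 3.2.* The running time was established in Section 5. Write
$$g=g(h,x),\qquad t_j=u_j^\top x,\qquad\Delta_j=\langle a_j,\hat g(x)\rangle-s_j(x).$$
Apply Lemma B.2 with $a=a_j$ and $Z=\hat Z(x)$, and multiply by $\rho|t_j|$. Since $|t_j|\le1$ and $|t_j|(2s_j-1)=t_j$, Lemma B.1 with $(\theta_0,\theta)=(0,u_j)$ yields
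$$\mathbb E[\rho|t_j|\Delta_j^2]\le4\kappa^4\varepsilon_k+\Lambda\phi(h,\mathcal D).\tag{5}$$
The squared error in (c) is $t_j^2\Delta_j^2\le|t_j|\Delta_j^2$, so (c) follows.

Let $\Pi$ be the orthogonal projection onto the complement of $\operatorname{span}\{v_j\}$. Take $P=\operatorname{diag}(1,0)$ and $N=\operatorname{diag}(0,\Pi)$. Since $\Pi g=0$, (4) gives
$$D_{P,N}(\bar e\bar e^\top,\hat Z(x))\ge\|\Pi\hat g(x)\|^2-\|e-g\|^2.$$
Lemma B.1 with $(\theta_0,\theta)=(1,0)$ then gives
$$\mathbb E[\rho\|\Pi\hat g(x)\|^2]\le\sqrt r\,\varepsilon_k+\phi(h,\mathcal D).\tag{6}$$

Define
$$V=2\sum_j\|w_j\|\,|t_j|\Delta_j^2+2\|\Pi\hat g(x)\|^2.$$
By (5) and (6),
$$\mathbb E[\rho V]\le(8\kappa^4+2\sqrt r)\varepsilon_k+(2\Lambda+2)\phi(h,\mathcal D)\le\mathcal E.$$
Here $2\Lambda+2\le134\kappa^4$ in general, and $2\Lambda+2\le8\kappa^2$ under the almost sure bound.

The $a_j$ form the dual basis of the $v_j$, so
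$$\hat g(x)-g=\sum_j\Delta_jw_ju_j^\top+\Pi\hat g(x).$$
Multiply by $x$ and use Cauchy–Schwarz with $\sum_j\|w_j\|\le1$. This gives $\|\hat h(x)-h(x)\|^2\le V$, proving (a).

If every $|t_j|\ge\gamma$, the same decomposition gives $\|\hat g(x)-g\|^2\le V/\gamma$. On all other inputs, $\|\hat g(x)-g\|^2\le4$. This proves (b). ∎

## C Proofs of Corollary 4.1 and Theorem 4.2

We use the standard guarantee for projected stochastic subgradient descent [18]. Suppose a convex function on the ball of radius $R$ about the origin has unbiased stochastic subgradients with second moment at most $M^2$. Then the average of $n$ iterates has expected suboptimality at most $RM/\sqrt n$.

*Proof of Corollary 4.1.* The features $\Psi(x)=\hat g(x)\otimes x$ have norm at most one. For a minimizing $\alpha$, the vector $\theta=\sum_j\alpha_j\,a_j\otimes u_j$ has norm at most $\kappa$. By Theorem 3.2(c),
$$\mathbb E\Big|\langle\theta,\Psi(x)\rangle-\sum_j\alpha_j\sigma(u_j^\top x)\Big|\le\sqrt{\mathcal E/\beta}.$$
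The loss is $1$-Lipschitz, so the stated guarantee with $R=\kappa$ and $M=1$ finishes the proof. ∎

*Proof of Theorem 4.2.* Write $s_j=1\{t_j>0\}$ and $g=g(h,x)$. Induction over layers shows three facts: $\|\nabla t_j\|\le1$, $t_j=\langle\nabla t_j,x\rangle$, and $\nabla t_j-u_j$ lies in the span of the $u_i$ from earlier layers. Since $g=\sum_ls_lw_l\nabla t_l^\top$, these facts and (2) give
$$\langle a_j,g\rangle=s_j,\qquad\|g\|\le1,\qquad gx=h(x).$$

**Parameters.** Put $R=(2\kappa)^L$ and $\omega_0=\kappa^2R\varepsilon_k$. Choose the smallest $k$ such that
$$\omega_0\le\Big(\frac{\epsilon}{64\kappa^2R}\Big)^{2^L}.$$
Then $k=\nu^2(R/\epsilon)^{O(2^L)}$ and $R^2\varepsilon_k\le\epsilon/2$. Define $\omega_\ell=4\kappa\sqrt{\omega_{\ell-1}}$. This sequence is increasing, and
$$\omega_L\le16\kappa^2\omega_0^{2^{-L}}\le\frac{\epsilon}{4R}<1.$$

**Features.** Start with $\Psi_0(x)=x$. For $\ell=1,\dots,L$, run Algorithm 1 on $k$ fresh examples, using $\Psi_{\ell-1}(x)$ as the input. Call the resulting prediction $\hat g_\ell(x)$, and set
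$$\Psi_\ell(x)=2^{-1/2}\,(1,\hat g_\ell(x))\otimes\Psi_{\ell-1}(x).$$
These features have norm at most one and dimension $d(r+1)^\ell$.

For the analysis only, define
$$\tilde t_j=u_j^\top x+\sum_iW_{ji}\tilde y_i,\qquad\tilde y_j=\langle a_j,\hat g_{\ell(j)}(x)\rangle\,\tilde t_j .$$
A linear function of $\Psi_{\ell-1}$ with coefficient $\theta$ is also linear in $\Psi_\ell$, with coefficient $\sqrt2(1,0)\otimes\theta$. Its product with $\langle a_j,\hat g_\ell\rangle$ has coefficient $\sqrt2(0,a_j)\otimes\theta$. By induction, for $j$ in layer $\ell$:

- $\tilde t_j$ is linear in $\Psi_{\ell-1}$, with coefficient norm at most $(2\kappa)^{\ell-1}$;
- $\tilde y_j$ is linear in $\Psi_{\ell'}$ for each $\ell'\ge\ell$, with coefficient norm at most $(2\kappa)^{\ell'}$.

**Error propagation.** We claim that $\mathbb E[\rho|\tilde y_j-\sigma(t_j)|]\le\omega_{\ell(j)}$. Let $j$ be in layer $\ell$, and assume the claim for earlier layers. Then $\mathbb E[\rho|\tilde t_j-t_j|]\le\omega_{\ell-1}$. For $\ell=1$ this holds because $\tilde t_j=t_j$.

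Apply Lemma B.2 to $a_j$ and the prediction of stage $\ell$. As $e=g$,
$$\tilde t_jD=\tilde t_j(2s_j-1)Q\ge|t_j|\Delta^2-4\kappa^2|\tilde t_j-t_j|.$$
Conditional on earlier stages, Lemma B.1 gives $\mathbb E[\rho\,\tilde t_jD]\le2\kappa^4R\varepsilon_k=2\kappa^2\omega_0$. Hence
$$\mathbb E[\rho|t_j|\Delta^2]\le6\kappa^2\omega_{\ell-1}.$$
We also have $|\tilde y_j-\sigma(t_j)|\le|t_j||\Delta|+\kappa|\tilde t_j-t_j|$. Cauchy–Schwarz now gives
$$\mathbb E[\rho|\tilde y_j-\sigma(t_j)|]\le\sqrt6\,\kappa\sqrt{\omega_{\ell-1}}+\kappa\omega_{\ell-1}\le\omega_\ell,$$
which proves the claim.

**Output layer.** The function $\tilde h=\sum_jw_j\tilde y_j$ equals $\Theta^*\Psi_L$ for a matrix with $\|\Theta^*\|\le R$. Thus $\|\tilde h-h\|\le2R$ pointwise, and
$$\mathbb E[\rho\|\tilde h-h\|^2]\le2R\omega_L\le\epsilon/2.$$

With the features fixed, use $k$ more examples to minimize $\mathbb E[\rho\|\Theta\Psi_L(x)-h(x)\|^2]$ over $\|\Theta\|\le R$. Let $Y_\bullet\in\mathbb R^{c\times d}$ hold the entries $Y_{10},\dots,Y_{r0}$. Since $gx=h(x)$, an unbiased stochastic gradient is
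$$2\big(Y_{00}\Theta\Psi_L(x)-Y_\bullet x\big)\Psi_L(x)^\top.$$
Its norm is at most $4R\|Y\|$. The expected suboptimality is therefore at most $4R^2\nu/\sqrt k\le\epsilon/2$. The total error is at most $\epsilon$, and we have used $(L+1)k$ examples. ∎

## D Proof of Proposition 4.3

We use a leave-one-out argument, as is standard in smoothed analysis [22]. Fix a neuron $j$ in layer $\ell$, and condition on $(u_i,w_i)$ for all $i\ne j$.

Let $E\subseteq\mathbb R^c$ be the orthogonal complement of the output weights of later layers. Let $E'\subseteq\mathbb R^d$ be the orthogonal complement of the input weights of earlier layers. By assumption, $\dim(E\otimes E')\ge m_\ell$. So $E\otimes E'$ contains a matrix $A$ of norm one that is orthogonal to $w_iu_i^\top$ for the other $m_\ell-1$ neurons of layer $\ell$.

Every remaining pair $(l,i)\ne(j,j)$ in (2) has $\ell(l)>\ell$ or $\ell(i)<\ell$, so $A$ is orthogonal to $w_lu_i^\top$ as well. Thus $a_j=A/(w_j^\top Au_j)$ satisfies (2), and it remains to bound the denominator.

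The largest singular value of $A$ is at least $1/\sqrt c$. If $p$ is a corresponding left singular vector, then $\|A^\top w_j\|\ge|p^\top w_j|/\sqrt c$. A Gaussian with any mean and standard deviation $s$ lies in $[-\eta s,\eta s]$ with probability at most $\eta$. Apply this first to $p^\top w_j$, and then to $w_j^\top Au_j$ conditional on $w_j$. With probability at least $1-2\eta$,
$$|w_j^\top Au_j|\ge\eta^2\varsigma^2/\sqrt c.$$
Take $\eta=\delta/(2m)$ and a union bound over $j$. ∎

## E Proof of Theorem 6.1

We use [8, Theorem 3.1]. Under the stated assumption, for every $q(n)\to\infty$, DNF formulas with $n$ variables and $q(n)$ terms cannot be PAC learned, even improperly, in time polynomial in $n$ and the inverse error and failure probabilities.

**Construction.** Let $f$ be a DNF on $z\in\{0,1\}^n$ with $q=\lfloor\log_2n\rfloor$ terms. For nonempty $S\subseteq[q]$, let $L_S(z)$ count the distinct literals in the terms indexed by $S$ that are false at $z$. This is an affine function of $z$ with nonnegative integer values. By inclusion–exclusion,
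$$\frac{f(z)}2=\sum_{S\ne\emptyset}(-1)^{|S|+1}\Big(\sigma\big(\tfrac34-L_S(z)\big)-\sigma\big(\tfrac14-L_S(z)\big)\Big).$$
Write the right side as $\sum_{j=1}^m\chi_j\sigma(b_j^\top(z,1))$. Here $\chi_j=\pm1$, $m=2(2^q-1)\le2n$ and $\|b_j\|\le2n$.

Put $C=3nm$ and $d=n+1+m$. Write $\mathbf e_i$ for standard basis vectors. For any $\kappa\ge C$, define $h$ and its inputs by
$$u_j=\frac1{3n}\Big(b_j,\frac C\kappa\mathbf e_j\Big),\qquad w_j=\frac{\chi_j}m,\qquad x=\frac1d(z,1,0).$$
The vectors $\kappa\chi_j\mathbf e_{n+1+j}$ show that $h\in\mathcal H_\kappa$. The label is $h(x)=\mu f(z)$, where $\mu=1/(2Cd)$.

The two neurons for each $S$ have the same activation, and their vectors $b_j$ differ only in the constant coordinate. Consequently,
$$g(h,x)=e^\circ+\frac1\kappa\sum_j\chi_js_j(x)\,\mathbf e_{n+1+j},\qquad e^\circ=\frac{f(z)}{2C}\,\mathbf e_{n+1}.$$
So $e^\circ$ can be computed from the DNF label, and $\|g(h,x)-e^\circ\|^2\le m/\kappa^2$.

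**Reduction.** To learn $f$ with error $\epsilon'$ and failure probability $\delta'$, put $\epsilon=\mu^2\epsilon'\delta'/16$. Suppose a predictor has expected squared error at most $2\epsilon$. Thresholding it at $\mu/2$ gives expected classification error at most $\epsilon'\delta'/2$. By Markov's inequality, this error exceeds $\epsilon'$ with probability at most $\delta'/2$. It remains to simulate each learner from DNF examples.

(a) Take $\kappa=C$ and supply the labels.

(b) Supply $e^\circ+\mathcal N(0,I)$ as the annotation. The Kullback–Leibler divergence between the true and simulated samples is at most $p(d/\epsilon)m\kappa^{-\alpha}/2$. Choose $\kappa\ge C$ so that this is at most $\delta'^2/2$. By Pinsker's inequality, the simulation adds at most $\delta'/2$ to the failure probability.

(c) Supply $e=e^\circ$, so that $\phi(h,\mathcal D)\le m/\kappa^2$. Choose $\kappa\ge C$ with $p(d)m\kappa^{-\alpha}\le\epsilon$. The promised error is then at most $2\epsilon$.

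(d) Take $\kappa=C$ and use the inputs $(z,1,-1,\dots,-1)/d$. The labels are unchanged. Near these inputs, the first layer is constant in the last $m$ coordinates. Near their images, $h$ is constant in the first $n$ coordinates. Hence the composed network is differentiable at these inputs, with gradient exactly $e^\circ$.

In each case, $d$, $\kappa$ and $1/\epsilon$ are polynomial in $n$, $1/\epsilon'$ and $1/\delta'$. We obtain an efficient DNF learner, which is a contradiction. ∎
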